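\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{\#}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of Robust Sparse Recovery at Unknown Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal can be estimated from noisy measurements without knowing the noise level, by minimizing the $\ell_1$-norm plus a multiple of an unsquared norm of the residual. Petersen and Jung proved an $\ell_q$-error bound for this method, the rLASSO, under the $\ell_q$-robust null space property and for every tuning parameter above a threshold. Their proof rests on a two-stage argument, which bounds the $\ell_1$-error first and then converts it into an $\ell_q$-error. We give a self-contained proof in one stage. It uses the null space property once and adds two linear inequalities, in the same way for all $q\in[1,\infty]$. It yields the full theorem, with smaller constants whenever $q>1$. We also shorten the proof of the accompanying characterization of the successful tuning parameters.
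\end{abstract}

\section{Introduction}

The task in noisy sparse recovery is to estimate an almost sparse vector from perturbed linear measurements. Basis pursuit denoising solves it when a bound on the noise is available \cite[Theorem~4.22]{FR}. The square root LASSO \cite{BCW} and the least absolute deviation LASSO \cite{WLJ} can be tuned without such a bound. Both are instances of the rLASSO, in which the residual is measured in an arbitrary norm.

The main theorem of Petersen and Jung \cite[Theorem~3.1]{PJ} states that the rLASSO is stable and robust in $\ell_q$ as soon as its tuning parameter exceeds $\tau S^{1-1/q}$. Here $S$ is the order and $\tau$ the robustness constant of a null space property. The theorem has since been applied to the recovery of functions from samples \cite{MNPSU}. Its proof imports two distance bounds of Foucart and Rauhut \cite[Theorems~4.20 and~4.25]{FR}. The second of these is derived from the first, and this conversion is the reason why the theorem has one set of constants for $q=1$ and a larger one for $q>1$.

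\subsection*{Our Contribution}

We show that the conversion is unnecessary. We describe the error by two numbers: the rescaled $\ell_q$-norm $a$ of its $S$ largest entries, and the $\ell_1$-norm $b$ of the other entries. The rescaled $\ell_q$-error is at most $a+b$. The null space property bounds $a$ in terms of $b$, and minimality bounds $b$ in terms of $a$. A weighted sum of these two inequalities bounds $a+b$, which finishes the proof. In this way the constants known for $q=1$ are obtained for every $q$. We use only the triangle inequality and H\"older's inequality.

\section{Preliminaries}

Throughout, $\A\in\R^{M\times N}$ is a matrix, $\norm{\cdot}$ is an arbitrary norm on $\R^M$, $S\in[N]:=\{1,\dots,N\}$ and $q\in[1,\infty]$. We abbreviate
\[
	\kappa:=S^{1-\frac1q},
\]
where $1/\infty:=0$. For $T\subseteq[N]$ the vector $\vv|_T$ agrees with $\vv$ on $T$ and vanishes on the complement $T^c$. We write $\Sigma_S$ for the set of vectors with at most $S$ non-zero entries and put $d_1(\x,\Sigma_S):=\inf_{\z\in\Sigma_S}\norm{\x-\z}_1$. The largest entries of a vector are always meant in absolute value, with ties broken arbitrarily. If $U$ indexes the $S$ largest entries of $\x$, then $d_1(\x,\Sigma_S)=\norm{\x|_{U^c}}_1$.

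\begin{Definition}[{\cite[Definition~2.1]{PJ}}]
A map $Q:\R^M\to\R^N$ is an $\ell_q$-stable robust decoder ($\ell_q$-SRD) of order $S$ if there are constants $C,D\geq0$ with
\[
	\norm{Q(\y)-\x}_q\leq C\kappa^{-1}d_1(\x,\Sigma_S)+D\norm{\y-\A\x}
	\quad\text{for all }\x\in\R^N,\ \y\in\R^M.
\]
\end{Definition}

\begin{Definition}[{\cite[Definition~4.21]{FR}}]
The matrix $\A$ has the $\ell_q$-robust null space property ($\ell_q$-RNSP) of order $S$ with constants $\rho\in[0,1)$ and $\tau\geq0$ if
\begin{equation}\label{eq:rnsp}
	\kappa\norm{\vv|_T}_q\leq\rho\norm{\vv|_{T^c}}_1+\tau\kappa\norm{\A\vv}
	\quad\text{for all }\vv\in\R^N\text{ and }T\subseteq[N]\text{ with }\#T\leq S.
\end{equation}
\end{Definition}

Testing \eqref{eq:rnsp} with a standard unit vector and its support shows that $\tau>0$. For $\lambda\geq0$ and $\y\in\R^M$ the rLASSO is the problem
\begin{equation}\label{eq:rlasso}\tag{$\mathrm{rLASSO}_\lambda$}
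	\min_{\z\in\R^N}\ \norm{\z}_1+\lambda\norm{\y-\A\z}.
\end{equation}
Its objective is continuous and coercive, so a minimizer always exists.

Problems of this form were analyzed by Juditsky and Nemirovski \cite{JN} under the name penalized recovery. They also work with norms of the $S$ largest entries of a vector. The closest short argument that we know is due to Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite[Proposition~3.2]{JKN}. In the present setting it bounds only the $\ell_1$-error. It gives the case $q=1$ of \eqref{eq:main} below, with $2\tau$ enlarged to $(1+r)\lambda$. The square root LASSO is treated under a weighted $\ell_2$-RNSP in \cite{ABB} and in \cite[Lemmas~7.3 and~7.4]{ABDM}, by way of distance bounds of the Foucart--Rauhut type. For constrained $\ell_1$-minimization, Ranjan and Vidyasagar \cite{RV} lowered the factors $(1+\rho)^2$ and $3+\rho$ of \cite{FR} to $1+2\rho$ and $3$. The corresponding factors below are $1+\rho$ and $2$.

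Several of our ingredients are borrowed. Inequality \eqref{eq:cone} is the standard cone inequality \cite[Lemma~4.15]{FR}, which we reprove. Bounding each small entry by an average of the large ones is familiar from the proof of Stechkin's estimate \cite[Proposition~2.3]{FR}. Enlarging $\rho$ in order to admit smaller $\lambda$ is an idea of \cite{PJ}. For $q=1$ our computation is essentially the classical one. Our addition is the choice of the pair $(a,b)$, for which this one computation settles every $q$.

\section{Theoretic Results for rLASSO}\label{sec:results}

\subsection{Recovery Guarantee for rLASSO}\label{sub:recovery}

We prove the guarantee in the following form, which does not distinguish between values of $q$.

\begin{Theorem}[One bound for all $q$]\label{thm:main}
Suppose that $\A$ has the $\ell_q$-RNSP of order $S$ with constants $\rho$ and $\tau$. Let $r\in[\rho,1)$ and $\lambda\geq\frac{2}{1+r}\tau\kappa$. Then, for all $\x\in\R^N$ and $\y\in\R^M$, every minimizer $\xs$ of \eqref{eq:rlasso} satisfies
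\begin{equation}\label{eq:main}
	\norm{\xs-\x}_q\leq
	2\,\frac{1+r}{1-r}\,\frac{d_1(\x,\Sigma_S)}{\kappa}
	+\left(\frac{2}{1-r}\,\tau+\frac{1+r}{1-r}\,\frac{\lambda}{\kappa}\right)\norm{\y-\A\x}.
\end{equation}
\end{Theorem}

Subsection~\ref{sub:recoveryproofs} contains the proof. Every $\lambda>\tau\kappa$ is covered by the choice $r=\max\{\rho,2\tau\kappa/\lambda-1\}$. The theorem of Petersen and Jung follows by taking a possibly larger $r$ and weakening the constants.

\begin{Theorem}[{Petersen and Jung \cite[Theorem~3.1]{PJ}}]\label{thm:PJ}
Suppose that $\A$ has the $\ell_q$-RNSP of order $S$ with constants $\rho$ and $\tau$, and that $\lambda>\tau\kappa$. Put $\rho':=\max\{\rho,s\}$, where
\[
	s:=\begin{cases}
		\frac{\tau\kappa}{2\lambda}\left(1+\sqrt{\frac{8\lambda}{\tau\kappa}+1}\right)-1&\text{if }q\in(1,\infty],\\[4pt]
		\frac{2\tau}{\lambda}-1&\text{if }q=1.
	\end{cases}
\]
Then $\rho'\in[\rho,1)$, and for all $\x\in\R^N$ and $\y\in\R^M$ every minimizer $\xs$ of \eqref{eq:rlasso} satisfies
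\begin{equation}\label{eq:PJ}
	\norm{\xs-\x}_q\leq\begin{cases}
		2\frac{(1+\rho')^2}{1-\rho'}\frac{d_1(\x,\Sigma_S)}{\kappa}
		+\left(\frac{3+\rho'}{1-\rho'}\tau+\frac{(1+\rho')^2}{1-\rho'}\frac{\lambda}{\kappa}\right)\norm{\y-\A\x}
		&\text{if }q\in(1,\infty],\\[6pt]
		2\frac{1+\rho'}{1-\rho'}d_1(\x,\Sigma_S)
		+\left(\frac{2}{1-\rho'}\tau+\frac{1+\rho'}{1-\rho'}\lambda\right)\norm{\y-\A\x}
		&\text{if }q=1.
	\end{cases}
\end{equation}
Moreover, $\rho'=\rho$ is equivalent to $\lambda\geq\frac{3+\rho}{(1+\rho)^2}\tau\kappa$ if $q>1$, and to $\lambda\geq\frac{2}{1+\rho}\tau$ if $q=1$.
\end{Theorem}

The deduction is also given in Subsection~\ref{sub:recoveryproofs}. To compare the constants, take $r=\rho$ and $\lambda=\frac{2}{1+\rho}\tau\kappa$ in Theorem~\ref{thm:main}. For every $q$ the rLASSO is then an $\ell_q$-SRD with $C=2\frac{1+\rho}{1-\rho}$ and $D=\frac{4}{1-\rho}\tau$. In \cite[Corollary~3.2]{PJ} these values are reached only for $q=1$.

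To compare the proofs, we write out the one in \cite{PJ} together with the results that it cites. For $q>1$ it has five steps.
\begin{itemize}
	\item[(i)] The RNSP is applied on the largest entries of the signal. With the cone inequality this gives an $\ell_1$-distance bound \cite[Theorem~4.20]{FR}.
	\item[(ii)] Stechkin's estimate is established and extended to $q=\infty$ by a limit \cite[Lemma~7.1]{PJ}.
	\item[(iii)] The RNSP is applied again, on the largest entries of the error. With (i) and (ii) this gives an $\ell_q$-distance bound \cite[Theorem~4.25]{FR}.
	\item[(iv)] Minimality is inserted, with separate computations for $q=1$ and $q>1$ \cite[Theorem~7.3]{PJ}.
	\item[(v)] The function $\rho\mapsto(3+\rho)/(1+\rho)^2$ is inverted in order to reach every $\lambda>\tau\kappa$.
\end{itemize}
Our proof needs only as much work as (i) and the case $q=1$ of (iv), plus the elementary inequality \eqref{eq:split}. Stechkin's estimate bounds the small entries of the error by the $\ell_1$-norm of the \emph{whole} error, which then has to be estimated first. Inequality \eqref{eq:split} involves only the two norms that already occur in the RNSP. The intermediate $\ell_1$-bound, the second use of the RNSP and the second computation in (iv) therefore disappear. The function in (v) is needed only to recover the published wording of Theorem~\ref{thm:PJ}.

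\subsection{Equivalent Conditions for Recovery with rLASSO}\label{sub:equivalence}

Petersen and Jung justify their threshold by characterizing the tuning parameters for which recovery succeeds. This result is not needed for the theorems above, but it has a short proof as well.

\begin{Theorem}[{Petersen and Jung \cite[Theorem~3.8]{PJ}}]\label{thm:equivalence}
For $\lambda\geq0$ the following three conditions are equivalent.
\begin{itemize}
	\item[(a)] $\norm{\vv|_T}_1<\norm{\vv|_{T^c}}_1+\lambda\norm{\A\vv}$ for all $\vv\neq0$ and all $T\subseteq[N]$ with $\#T\leq S$.
	\item[(b)] Every map that assigns to each $\y$ a minimizer of \eqref{eq:rlasso} is an $\ell_1$-SRD of order $S$.
	\item[(c)] Every $\x\in\Sigma_S$ is the unique minimizer of \eqref{eq:rlasso} with $\y=\A\x$.
\end{itemize}
\end{Theorem}

See Subsection~\ref{sub:equivalenceproofs} for the proof. In \cite{PJ} the implication from (a) to (b) relies on three compactness arguments (Lemmas~7.7 and~7.8 and Corollary~7.9 there). We replace them by the maximization of one continuous quotient. For the other two implications we follow \cite{PJ}.

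\section{Proofs of Section \ref{sec:results} Theoretic Results for rLASSO}

\subsection{Proofs of Subsection \ref{sub:recovery} Recovery Guarantee for rLASSO}\label{sub:recoveryproofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ index the $S$ largest entries of $\vv:=\xs-\x$, and set
\[
	a:=\kappa\norm{\vv|_T}_q,\quad
	b:=\norm{\vv|_{T^c}}_1,\quad
	\sigma:=d_1(\x,\Sigma_S),\quad
	\varepsilon:=\norm{\y-\A\x},\quad
	\delta:=\norm{\y-\A\xs}.
\]

\emph{The error.} We have
\begin{equation}\label{eq:split}
	\kappa\norm{\vv}_q\leq a+b.
\end{equation}
Indeed, if $\vv=0$ or $q=\infty$, the left side equals $a$. Otherwise it suffices, by homogeneity, to check \eqref{eq:split} for $\norm{\vv}_q=1$. Then $|v_n|\leq S^{-1/q}$ for all $n\notin T$, and hence
\[
	1=\norm{\vv|_T}_q^q+\sum_{n\notin T}|v_n|^q
	\leq\norm{\vv|_T}_q+S^{-\frac{q-1}{q}}\sum_{n\notin T}|v_n|
	=\frac{a+b}{\kappa}.
\]

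\emph{The null space property.} Since $\rho\leq r$ and $\norm{\A\vv}\leq\varepsilon+\delta$, inequality \eqref{eq:rnsp} gives
\begin{equation}\label{eq:first}
	a-rb\leq\tau\kappa(\varepsilon+\delta).
\end{equation}

\emph{Minimality.} Let $U$ index the $S$ largest entries of $\x$. Summing $|x^\#_n|\geq|x_n|-|v_n|$ over $U$ and $|x^\#_n|\geq|v_n|-|x_n|$ over $U^c$ gives
\begin{equation}\label{eq:cone}
	\norm{\vv|_{U^c}}_1-\norm{\vv|_U}_1\leq2\sigma+\norm{\xs}_1-\norm{\x}_1.
\end{equation}
By the choice of $T$ and H\"older's inequality, $\norm{\vv|_{U^c}}_1\geq b$ and $\norm{\vv|_U}_1\leq\norm{\vv|_T}_1\leq a$. As $\xs$ is a minimizer, $\norm{\xs}_1+\lambda\delta\leq\norm{\x}_1+\lambda\varepsilon$. Therefore
\begin{equation}\label{eq:second}
	b-a\leq2\sigma+\lambda(\varepsilon-\delta).
\end{equation}

Now add $2$ times \eqref{eq:first} and $1+r$ times \eqref{eq:second}:
\[
	(1-r)(a+b)\leq2(1+r)\sigma+\bigl(2\tau\kappa+(1+r)\lambda\bigr)\varepsilon+\bigl(2\tau\kappa-(1+r)\lambda\bigr)\delta.
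\]
The last term is non-positive by the assumption on $\lambda$. Dividing by $(1-r)\kappa$ and using \eqref{eq:split} yields \eqref{eq:main}.
\end{proof}

It remains to match the constants of \cite{PJ}.

\begin{proof}[Proof of Theorem~\ref{thm:PJ}]
For $t>-1$ let $f(t):=\frac{2}{1+t}$ if $q=1$, and $f(t):=\frac{3+t}{(1+t)^2}=\frac{1}{1+t}+\frac{2}{(1+t)^2}$ if $q>1$. The function $f$ is strictly decreasing and $f(1)=1$. The number $s>-1$ solves $f(s)=\lambda/(\tau\kappa)$; for $q>1$ this is the quadratic formula for $1+s$. Since $\lambda>\tau\kappa$, we get $s<1$ and thus $\rho'\in[\rho,1)$. Further, $\rho'=\rho$ means $s\leq\rho$, which is equivalent to $\lambda\geq f(\rho)\tau\kappa$, as claimed. Finally,
\[
	\frac{\lambda}{\tau\kappa}=f(s)\geq f(\rho')\geq\frac{2}{1+\rho'},
\]
so Theorem~\ref{thm:main} applies with $r=\rho'$. For $q=1$ its conclusion is \eqref{eq:PJ}. For $q>1$ it implies \eqref{eq:PJ}, because $1+\rho'\leq(1+\rho')^2$ and $2<3+\rho'$.
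\end{proof}

\subsection{Proofs of Subsection \ref{sub:equivalence} Equivalent Conditions for Recovery with rLASSO}\label{sub:equivalenceproofs}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
(a)$\Rightarrow$(b): For $\#T\leq S$ and $\norm{\vv}_2=1$ consider the quotient
\[
	\frac{\norm{\vv|_T}_1}{\norm{\vv|_{T^c}}_1+\lambda\norm{\A\vv}}.
\]
By (a) the denominator is positive and the quotient is smaller than $1$. By continuity and compactness, its maximum $\theta$ over the sphere and the finitely many $T$ satisfies $\theta<1$. By homogeneity, $\A$ has the $\ell_1$-RNSP of order $S$ with constants $\theta$ and $\theta\lambda$. Since $\lambda\geq\frac{2}{1+\theta}\theta\lambda$, Theorem~\ref{thm:main} with $q=1$ and $r=\theta$ gives (b).

(b)$\Rightarrow$(c): Let $\x\in\Sigma_S$. Any minimizer for $\y=\A\x$ is the value $Q(\y)$ of some map $Q$ as in (b). The right side of the SRD inequality vanishes, so this minimizer is $\x$.

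(c)$\Rightarrow$(a): Let $\vv\neq0$ and $\#T\leq S$, and put $\x:=\vv|_T$ and $\z:=-\vv|_{T^c}$. Then $\x-\z=\vv\neq0$, so (c) gives $\norm{\x}_1<\norm{\z}_1+\lambda\norm{\A\vv}$, which is (a).
\end{proof}

\end{document}
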